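# Activation functions and infinite-dimensional representations in invariant neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is made invariant under a group by giving each layer a representation which commutes with the activation function. The pairs for which this is possible were classified by Wood and Shawe-Taylor, and later by Pacini, Dong, Lepri and Santin, for layers with finitely many nodes. In this paper we classify them in any dimension. The signals of a layer may form any subspace of $C_0(X)$ or $L^p(X)$ which is closed under the activation. The activation may be discontinuous and may vary from node to node. Under a growth condition, we show that a bounded representation commuting with a non-affine activation can only move the nodes and rescale them. Examples show that neither boundedness nor the growth condition can be omitted.

## 1. Introduction

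The weights of an invariant network can be found by linear representation theory, but the choice of representations is limited by the activation functions. For continuous groups the limitation is severe. Apart from affine activations, a connected compact group can only act trivially on a finite layer [13]. Networks for such groups are therefore modelled with a continuum of nodes, and it is *assumed* that the group acts by moving these nodes (see for example [9]).

One may ask whether other infinite-dimensional representations would serve. The classification in [15, Theorem 2.4] does not cover this case, and the authors of its extension [13] name it as a limitation of their work. We answer the question for the uniform and $L^p$ norms.

The rest of this section gives the background. Section 2 states the classification, which is proved in Appendix A. Section 3 treats layers without redundant nodes, with applications to connected and compact groups. Section 4 removes hypotheses in two special cases, and Section 5 shows that they are needed in general. Sections 6 and 7 contain practical remarks and conclusions.

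### 1.1. Group Representation Networks

In a Group Representation Network [15], each layer carries a representation $A$ of a group $\mathcal G$, and the weights between layers are intertwining maps. The activation, applied node by node and written $\underline f$, must *preserve* $A$:

$$\underline f(A(g)u)=A(g)\underline f(u)\qquad\text{for all } g\in\mathcal G \text{ and all signals } u.$$

Invariance of the output follows by induction on the layers [15, Theorem 2.3], and this argument is valid in any dimension.

Theorem 2.4 of [15] lists the solutions when the signals form $\mathbb R^n$, all nodes share one function $f$, and $f$ satisfies a condition on its intersections with rays. Pacini et al. [13] treat arbitrary groups and continuous $f$, again on $\mathbb R^n$. Related finite-dimensional results concern different representations before and after the activation [6], and piecewise linear equivariant maps [1, 5]. On function spaces, Sergeant-Perthuis et al. [14] study the opposite question: they fix the action of the diffeomorphism group and find the nonlinear operators commuting with it.

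### 1.2. Operating functions

Our conclusion has the form familiar from the Banach–Stone theorem and Lamperti's theorem [10]. On all of $C_0(X)$ or $L^p(X)$ it can be approached through functions with disjoint supports, as Section 4.1 indicates. However, the signals generated by an analytic activation from band-limited inputs are analytic, and no such pairs are available.

We use instead the viewpoint of de Leeuw and Katznelson [4]. They showed that, for compact $X$, a subspace of real $C(X)$ which contains the constants and separates points is dense if a non-affine continuous function operates on it. Briem [3] studied this question in $C_0(X)$. We claim no priority for density statements about a single continuous function in the uniform norm. Smoothing an activation by convolution is also a standard device [4, 12], and the weighted subspaces of $L^p$ which occur in our proof are familiar from the theory of contractive projections [2].

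The difficulty here is that there may be no constants, and the derivative of the smoothed activation may be unbounded over the nodes. Lemma A.3 overcomes this by turning that derivative into a rotation.

### 1.3. Definitions and notation

A *layer* is a set $X$ of nodes with a real vector space $V$ of signals, of one of two types.

- **Type C.** $X$ is locally compact Hausdorff, and $V$ is a subspace of $C_0(X)$ with the supremum norm.
- **Type L.** $X$ is a standard Borel space with a $\sigma$-finite measure $\mu$, and $V$ is a subspace of $L^p(\mu)$, where $1\le p<\infty$.

The space $V$ need be neither closed nor dense. We write $\overline V$ for its closure. Nodes at which all signals vanish are discarded. In type L this means that some countable set of signals has no common zero outside a null set.

The group $\mathcal G$ is arbitrary. A representation $A$ on $V$ is *bounded* if each $A(g)$ is a bounded operator. No uniformity in $g$ is required.

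We use two facts about standard Borel spaces [8, Sections 15 and 21]. An injective Borel map takes Borel sets to Borel sets (the Lusin–Souslin theorem). The image of a Borel set under any Borel map is measurable for the completion of every finite Borel measure.

## 2. Representations on general layers

We allow each node $x$ its own activation $f_x$, and put $\underline f(u)(x)=f_x(u(x))$. Thresholds are included in $f_x$. The activation is *common* if $f_x$ does not depend on $x$.

**Definition 2.1.** A jointly measurable function $(x,t)\mapsto f_x(t)$ is an *admissible activation* for $V$ if the following hold.

1. Each $f_x$ is locally bounded and is not equal almost everywhere to an affine function.
2. $\underline f(u)\in V$ for every $u\in V$.
3. In type C, $f$ is bounded on $X\times[-c,c]$ for each $c$. In type L, every finite subset of $V$ is dominated in absolute value by some $W\in L^p$ such that

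$$\text{for each } c>0 \text{ there is } c' \text{ with }\quad |t|\le cW(x)\ \Longrightarrow\ |f_x(t)|\le c'W(x). \tag{G}$$

For a common activation in type C, condition 3 is automatic. In type L it holds whenever $|f_x(t)|\le k(x)+C|t|$ with $0\le k\in L^p$, as we see by taking $W=k+\sum|u_i|$. This covers ReLU, $\tanh$ and GELU, and also the logistic and threshold functions when $\mu$ is finite.

**Definition 2.2.** A linear map $T:V\to V$ is *monomial for $f$* if for each node $x$ there are a node $y$ and a real number $\lambda\neq0$ such that

$$(Tu)(x)=\lambda u(y)\qquad\text{for all } u\in V, \tag{1}$$

$$f_x(\lambda t)=\lambda f_y(t)\qquad\text{for all } t\in\mathbb R. \tag{2}$$

In type L this is understood up to null sets, as follows. Take any sequence $u_n\in V$, any Borel representatives of $u_n$ and $Tu_n$, and any Borel null set $N$. Then for almost every $x$ there must be $y\notin N$ and $\lambda\neq0$ such that (1) holds for all the $u_n$, and (2) holds for $t=0$ and almost every $t$.

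We call $f$ *normalized* if, for every $x$ and every $t\ne0$, the mean of $f_x$ over $[t-\varepsilon,t+\varepsilon]$ tends to $f_x(t)$ as $\varepsilon\to0$. Continuity away from $0$ suffices, and jumps are allowed if the midpoint value is taken. Our main result is the following.

**Theorem 2.3.** *Let $V$ be a layer of either type, $f$ an admissible activation and $A$ a bounded representation on $V$. If $f$ preserves $A$, then every $A(g)$ is monomial for $f$. The converse holds in type C, and holds in type L when $f$ is normalized.*

It rests on a closure theorem in which no group appears.

**Theorem 2.4.** *Let $V$ be a layer with an admissible activation. Let $Q:\mathbb R^n\to\mathbb R$ be continuous, with $Q(\lambda z)=\lambda Q(z)$ for all real $\lambda$. Then $Q(u_1,\dots,u_n)\in\overline V$ for all $u_1,\dots,u_n\in\overline V$.*

Both proofs are given in Appendix A. We shall apply Theorem 2.4 to the functions

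$$Q_\varphi(z_0,\dots,z_n)=z_0\,\varphi(z_1/z_0,\dots,z_n/z_0),\qquad Q_\varphi=0 \text{ when } z_0=0, \tag{3}$$

where $\varphi$ is bounded and continuous.

### 2.1. The six classes

For a common activation, (2) says that $\lambda$ belongs to the group

$$\Gamma(f)=\{\lambda\neq0: f(\lambda t)=\lambda f(t)\text{ for all } t\}.$$

**Corollary 2.5.** *Let $f$ be admissible, common and normalized. Then $f$ preserves a bounded representation $A$ if and only if every $A(g)$ satisfies (1) with factors $\lambda\in\Gamma(f)$. The possible groups $\Gamma(f)$ are exactly the following, where $b>1$ and $\ell(t)=\pi\log_b|t|$.*

| $\Gamma(f)$ | Example of $f$ |
|---|---|
| $\{1\}$ | logistic function |
| $\{\pm1\}$ | $\tanh t$ |
| $(0,\infty)$ | $\max(t,0)$ |
| $\{b^k:k\in\mathbb Z\}$ | $\max(t,0)\,(2+\cos2\ell(t))$ |
| $\{\pm b^k:k\in\mathbb Z\}$ | $t\cos 2\ell(t)$ |
| $\{(-b)^k:k\in\mathbb Z\}$ | $\lvert t\rvert\cos\ell(t)$ |

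*The last three examples take the value $0$ at $t=0$.*

**Proof.** For normalized $f$, if (2) holds at $0$ and almost everywhere then it holds everywhere. So the first assertion is Theorem 2.3. Since dilation is continuous in $L^1_{\rm loc}$, it also follows that $\Gamma(f)$ is closed in $\mathbb R\setminus\{0\}$.

The positive part $\Gamma_+$ is therefore trivial, cyclic or $(0,\infty)$. If $\Gamma(f)$ contains a negative number $-c$, then $c^2\in\Gamma_+$ and $\Gamma(f)=\Gamma_+\cup(-c)\Gamma_+$. This leaves the six listed groups and $\mathbb R\setminus\{0\}$, and the latter would make $f$ linear. The examples are checked by substitution. □

The sixth class does not appear among the five of [13, Theorem 1] (arXiv version). Already in $\mathbb R^n$, our sixth example is continuous and commutes with $-bI$ but not with $-I$.

## 3. Reduced layers

**Definition 3.1.** A layer of type C is *reduced* if evaluations at distinct nodes are never proportional on $V$. A layer of type L is *reduced* if there are signals $u_n$ and a Borel null set $N$ such that the sequences $(u_n(x))_n$, for $x\notin N$, are non-zero and pairwise non-proportional.

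On such a layer the pairs $(y,\lambda)$ are unique, and they assemble into an action on the nodes.

**Theorem 3.2.** *Let an admissible activation preserve a bounded representation $A$ on a reduced layer $V$. Then $V$ is dense in $C_0(X)$ or $L^p(\mu)$ respectively, and*

$$A(g)u=h_g\cdot(u\circ\tau_g),\qquad \tau_{gg'}=\tau_{g'}\circ\tau_g,\qquad h_{gg'}=h_g\cdot(h_{g'}\circ\tau_g), \tag{4}$$

*where (2) holds with $y=\tau_g(x)$ and $\lambda=h_g(x)$. In type C, $\tau_g$ is a homeomorphism and $h_g$ is continuous. In type L, both are Borel, $\tau_g$ is non-singular, and the identities hold almost everywhere.*

**Proof.** Let $\nu$ be the signed measure representing a continuous functional which annihilates $V$, and let $w\in V$. By Theorem 2.4 and (3), the finite measure $w\nu$ on $\{w\ne0\}$ annihilates all functions $\varphi(u_1/w,\dots,u_n/w)$ with $u_i\in V$.

In type C these functions form an algebra which contains the constants, separates points and is closed under truncation. The Stone–Weierstrass theorem on compact subsets and inner regularity give $w\nu=0$.

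In type L take $w=u_j$ from Definition 3.1. The image of $w\nu$ under the Borel map $(u_n/w)_n$ is zero. This map is injective on $\{w\neq0\}\setminus N$, so $w\nu=0$ by the Lusin–Souslin theorem. In both types we obtain $\nu=0$, so $V$ is dense.

Now define $(\tau_g(x),h_g(x))$ to be the unique pair $(y,\lambda)$ given by Theorem 2.3. In type C the formula for $A(g)$ extends to $C_0(X)$ by density. We note the following fact about nets:

$$\text{if } \lambda_iu(y_i)\to\lambda u(y) \text{ for all } u\in C_0(X) \text{ and } \lambda\ne0, \text{ then } y_i\to y \text{ and } \lambda_i\to\lambda. \tag{5}$$

To see it, take $u$ supported in a given neighbourhood of $y$ with $u(y)=1$. By (5), $\tau_g$ and $h_g$ are continuous.

In type L, consider the triples $(x,y,\lambda)$ with $y\notin N$ and $\lambda\ne0$ which satisfy (1) for the sequence of Definition 3.1. They form a Borel set which projects injectively onto a conull subset of $X$. Hence $\tau_g$ and $h_g$ are Borel. By uniqueness they are unchanged almost everywhere if we add a signal to the sequence or enlarge $N$. The first change proves the formula for every $u$. The second shows that preimages of null sets are null.

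Finally, uniqueness gives the composition rules in (4), and so $\tau_{g^{-1}}$ is inverse to $\tau_g$. □

### 3.1. Connected and compact groups

In this subsection we assume the hypotheses of Theorem 3.2 in type C, and extend $A$ to $C_0(X)$. We also assume that $\mathcal G$ is a topological group and that $g\mapsto(A(g)u)(x)$ is continuous for all $u\in C_0(X)$ and $x\in X$. By (5), $\tau_g(x)$ and $h_g(x)$ are continuous in $g$.

Following [15], we call $f$ *semilinear* if it is linear on each of the two closed half-lines.

**Corollary 3.3.** *If $\mathcal G$ is connected, and $f$ is common and not semilinear, then $A(g)u=u\circ\tau_g$.*

**Proof.** For fixed $x$, the values $h_g(x)$ form an interval in $\Gamma(f)$ containing $1$. An interval of positive length would generate $(0,\infty)$, making $f$ semilinear. □

The next result extends the description of inversion representations in [15, Theorem 4.1] from finite to compact groups.

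**Corollary 3.4.** *Let $\mathcal G$ be compact and transitive on $X$, and let $\mathcal H$ be the stabilizer of a node $x_0$. There is a continuous homomorphism $\alpha:\mathcal H\to\{\pm1\}$ such that $A$ on $C(X)$ is equivalent to right translation on*

$$\operatorname{ind}_{\mathcal H}^{\mathcal G}\alpha=\{U\in C(\mathcal G):U(kg)=\alpha(k)U(g)\text{ for } k\in\mathcal H,\ g\in\mathcal G\}.$$

*The equivalence turns the activation on $V$ into the single function $f_{x_0}$, which is odd if $\alpha$ is non-trivial.*

**Proof.** By (4), $\alpha(k)=h_k(x_0)$ is a continuous homomorphism on the compact group $\mathcal H$, so its values are $\pm1$. Send $u$ to

$$U(g)=(A(g)u)(x_0)=h_g(x_0)\,u(\tau_gx_0).$$

This map is injective, takes values in the induced space and intertwines $A$ with right translation. It is onto, since for $U$ in the induced space $U(g)/h_g(x_0)$ descends to a continuous function on $\mathcal H\backslash\mathcal G\cong X$. By preservation it sends $\underline f(u)$ to $f_{x_0}\circ U$ for $u\in V$. The last assertion follows from (2). □

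## 4. Other representations and activations

### 4.1. Representations not assumed bounded

**Theorem 4.1.** *If $V$ is all of $C_0(X)$ or $L^p(\mu)$, then every representation preserved by an admissible activation is bounded. Theorem 2.3 therefore applies to it.*

**Proof.** The map $T=A(g)$ fixes $\underline f(0)$, so it also commutes with the activation $f^0_x=f_x-f_x(0)$. If $uv=0$, then $\underline f^0(su+tv)=\underline f^0(su)+\underline f^0(tv)$. Applying $T$, and writing $a=Tu(x)$ and $b=Tv(x)$, gives

$$f_x^0(sa+tb)=f_x^0(sa)+f_x^0(tb).$$

In type L, Fubini's theorem shows that for almost every $x$ this holds for almost all $(s,t)$. If $ab\ne0$, applying $\partial_s\partial_t$ in the sense of distributions gives $f_x''=0$, which is excluded.

Hence $Tu\cdot Tv=0$. By a theorem of Huijsmans and de Pagter [7], a disjointness preserving linear bijection between Banach lattices is bounded. □

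### 4.2. Arbitrary functions on finite layers

In finite dimension an elementary argument deals with the common activations which Definition 2.1 omits, including the affine ones.

**Theorem 4.2.** *Let $f:\mathbb R\to\mathbb R$ be any function and $A$ a matrix representation on $\mathbb R^n$. Then $f$ preserves $A$ if and only if one of the following holds.*

1. *Each row of each $A(g)$ has exactly one non-zero entry, and this entry lies in $\Gamma(f)$.*
2. *$f-f(0)$ is linear over the field generated by the entries of $A$, and either $f(0)=0$ or all rows sum to $1$.*

**Proof.** Sufficiency follows by substitution. Conversely, the zero signal shows that $f(0)=0$ or all rows sum to $1$. It follows that $f^0=f-f(0)$ satisfies $f^0(\sum a_jt_j)=\sum a_jf^0(t_j)$ for every row $(a_j)$. In particular $f^0(a_jt)=a_jf^0(t)$.

If some row has two non-zero entries, then $f^0$ is additive. The set of $\lambda$ with $f^0(\lambda t)\equiv\lambda f^0(t)$ is then a field containing all the entries, which gives case 2. Otherwise the preservation identity is exactly case 1. □

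## 5. Examples

Let $X$ be the sphere $S^2$, and let $V$ be the smallest space of functions containing the affine functions and closed under $\tanh$. This is a reduced layer of analytic signals. By Theorem 3.2, any bounded representation on it which is preserved by $\tanh$ has the form $A(g)u=\pm u\circ\tau_g$, with $\tau_g$ a homeomorphism.

The next three examples show that the hypotheses of Theorem 2.3 are needed even for the group of order two. In each, $T$ is an involution commuting with $\underline f$ for which (1) fails.

1. *Boundedness.* Let $V\subset C[0,1]$ consist of the restrictions of real-analytic $2\pi$-periodic functions. Take $f=\tanh$ and $Tu(x)=u(x+\pi)$. For $u=1$ and $u=\cos$, (1) would give $\cos y=-\cos x$, which is impossible in $[0,1]$.

2. *Growth.* Let $\nu_a$ be the probability measure with mass proportional to $e^{-(k+a)^2/2}$ at $e^{k+a}$, for $k\in\mathbb Z$. Completing the square shows that its $n$th moment is $e^{n^2/2}$ for every $a$ (compare [11]). Let $\mu$ be the sum of $\nu_0$ and the reflection of $\nu_{1/2}$, and let $X$ be its set of atoms. Take $V$ to be the polynomials in $L^2(\mu)$ and $f(t)=t^2$. The odd moments of $\mu$ vanish, so $Tu(x)=u(-x)$ is an isometry. But (1) would require $y=-x\notin X$.

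3. *Almost everywhere affine functions.* Let $V=\operatorname{span}\{x,x^2\}\subset L^1[1,2]$, and let $f(t)=t$ except that $f(1)=2$. Then $\underline f$ is the identity on $V$. If $T$ exchanges $x$ and $x^2$, then (1) would require $y=1/x$.

## 6. Practical issues

Equation (2) determines how thresholds must be shared. Suppose $f_x(t)=\sigma(t-\theta(x))$. For the logistic function, comparison of ranges gives $\lambda=1$, and then $\theta(x)=\theta(y)$. For ReLU we obtain $\lambda>0$ and $\theta(x)=\lambda\theta(y)$. More generally, the convention that nodes in one orbit share an activation is forced, up to rescaling.

Our results concern exact preservation. They do not estimate the error made by sampling a continuous layer, and they do not cover representations known to be bounded only in another norm, such as a Sobolev norm.

## 7. Conclusions

We have extended the classification of representations preserved by an activation from $\mathbb R^n$ to arbitrary activation-closed subspaces of $C_0(X)$ and $L^p(X)$, with measurable activations depending on the node. Under the stated hypotheses, infinite dimension brings no new mechanism: the group moves the nodes and rescales them. For a common normalized activation there are exactly six classes of scaling group.

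## Appendix A: Proofs of Theorems 2.3 and 2.4

We prove four lemmas, then the closure theorem, and then the classification. In the lemmas $(X,\Sigma,\mu)$ is any $\sigma$-finite measure space, $V$ is a subspace of $L^p(\mu)$, and $E=\overline V$.

**Lemma A.1.** *Let $K$ be a closed convex subset of real or complex $L^p$. Let $Z(s,x)$ be jointly measurable, with $Z(s,\cdot)\in K$ and $|Z(s,\cdot)|\le W\in L^p$ for all $s$. Then $\int Z(s,\cdot)\,dP(s)\in K$ for every probability measure $P$.*

**Proof.** By Fubini's theorem, the integral lies in every closed half-space containing $K$. Apply the Hahn–Banach theorem. □

**Lemma A.2.** *There is a $\sigma$-algebra $\Sigma_0\subset\Sigma$ such that a bounded real measurable function $a$ satisfies $aE\subset E$ if and only if it is $\Sigma_0$-measurable.*

**Proof.** The functions with $aE\subset E$ form a unital algebra $M$, closed under bounded pointwise convergence. Hence $\Sigma_0=\{B:1_B\in M\}$ is a $\sigma$-algebra, and its bounded measurable functions lie in $M$. Conversely, if $a\in M$ then all continuous functions of $a$ lie in $M$, by the Weierstrass theorem. So does $1_{\{a>c\}}$, which is a bounded pointwise limit of such functions. □

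For the next two lemmas, let $f$ satisfy Definition 2.1 as for type L. Fix $v,w\in V$, with $w$ nowhere zero. For real $\chi\in C_c^\infty(\mathbb R^2)$ define

$$J(\chi)(x)=\iint f_x(\alpha w(x)+\beta v(x))\,\chi(\alpha,\beta)\,d\alpha\,d\beta,\qquad a_\chi=-\frac{J(\partial_\alpha\chi)}{w}.$$

**Lemma A.3.** *Each $a_\chi$ is $\Sigma_0$-measurable.*

**Proof.** Write $a=a_\chi$ and fix $u\in V$. We shall show that $e^{ia}u\in E+iE$. Choose $W$ satisfying (G) and dominating $u$, $v$ and $w$. After removing a null set, the domination holds everywhere.

*Step 1: smoothing.* Put

$$F(x,t)=\iint f_x(\alpha w+\beta v+t)\,\chi(\alpha,\beta)\,d\alpha\,d\beta=\iint f_x(\alpha w+\beta v)\,\chi(\alpha-t/w,\beta)\,d\alpha\,d\beta,$$

where $v$ and $w$ are evaluated at $x$. The second expression shows that $F$ is smooth in $t$ and that $\partial_tF(x,0)=a(x)$. For $\zeta\in\mathbb C$ put

$$R(x,\zeta)=\frac1\pi\int_0^{2\pi}F\big(x,\operatorname{Re}(e^{-i\theta}\zeta)\big)\,e^{i\theta}\,d\theta .$$

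This is continuous in $\zeta$. Shifting $\theta$ by $\arg\zeta$ gives

$$R(x,\zeta)=\rho(x,|\zeta|)\,\zeta,\qquad \rho(x,r)=\frac1{\pi r}\int_0^{2\pi}F(x,r\cos\theta)\cos\theta\,d\theta. \tag{6}$$

The function $\rho$ is real, and $\rho(x,r)\to a(x)$ as $r\to0$. We set $\rho(x,0)=a(x)$.

*Step 2: a space closed under $R$.* Let $D_c$ be the $L^p$-closure of $\{z\in V+iV:|z|\le cW\}$. It is closed and convex, and $D=\bigcup_cD_c$ is a complex subspace of $E+iE$. We claim that for each $c$ there is $\kappa_c$ such that

$$|\zeta|\le cW(x)\ \Longrightarrow\ |R(x,\zeta)|\le\kappa_cW(x),\qquad\qquad z\in D_c\ \Longrightarrow\ R(\cdot,z)\in D_{\kappa_c}. \tag{7}$$

The first statement follows from (G), since $\chi$ has compact support.

For the second, first let $z\in V+iV$ with $|z|\le cW$. Then $R(\cdot,z)$ is a fixed multiple of the mean, over a box of parameters $(\alpha,\beta,\theta)$, of

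$$\chi(\alpha,\beta)\,e^{i\theta}\,\underline f\big(\alpha w+\beta v+\operatorname{Re}(e^{-i\theta}z)\big).$$

These functions lie in $V+iV$. By (G) they are bounded by a multiple of $W$ which does not depend on $z$ or the parameters. Lemma A.1 gives $R(\cdot,z)\in D_{\kappa_c}$ for a suitable $\kappa_c$.

A general $z\in D_c$ is an almost everywhere limit of such elements. Continuity of $R$ in $\zeta$ and dominated convergence complete the proof of (7).

*Step 3: rotation.* Let $\kappa=\kappa_1$, and let $n\ge1+\kappa^2$ be an integer. Define $z_0=u$ and, for $0\le k<n$,

$$z_{k+1}=z_k+\frac{i}{\sqrt n}\,R\Big(\cdot,\frac{z_k}{\sqrt n}\Big)=\Big(1+\frac in\,\rho\Big(\cdot,\frac{|z_k|}{\sqrt n}\Big)\Big)z_k .$$

By (7), every $z_k$ lies in $D$. Since $\rho$ is real, the increment is perpendicular to $z_k$ at each node, so

$$|z_{k+1}|^2=|z_k|^2+\frac1n\Big|R\Big(\cdot,\frac{z_k}{\sqrt n}\Big)\Big|^2 .$$

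It follows by induction that $|z_k|^2\le(1+k\kappa^2/n)W^2$ for $k\le n$. Indeed this bound gives $|z_k|/\sqrt n\le W$, so that (7) applies with $c=1$.

Now fix $x$ and let $n\to\infty$. Then $|z_k(x)|/\sqrt n\to0$ uniformly in $k\le n$, so the values of $\rho$ in the recursion tend to $a(x)$ uniformly in $k$. The product of the $n$ factors therefore tends to $e^{ia(x)}$.

Thus the final iterates $z_n$ tend pointwise to $e^{ia}u$, and are dominated by $\sqrt{1+\kappa^2}\,W$. Hence $e^{ia}u\in E+iE$.

*Step 4: measurability.* Taking imaginary parts gives $(\sin a)V\subset E$, and therefore $(\sin a)E\subset E$. Replacing $\chi$ by $\chi/m$, we see from Lemma A.2 that $\sin(a/m)$ is $\Sigma_0$-measurable for each $m\ge1$. So is $a=\lim m\sin(a/m)$. □

**Lemma A.4.** *The quotient $v/w$ is $\Sigma_0$-measurable.*

**Proof.** For fixed $x$, the function $(\alpha,\beta)\mapsto f_x(\alpha w+\beta v)$ is constant along lines with direction $(v,-w)$. Integrating along these lines gives $vJ(\partial_\alpha\psi)=wJ(\partial_\beta\psi)$ for every test function $\psi$. With $\psi=\partial_\alpha\chi$ this becomes

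$$v\,a_{\partial_\alpha\chi}=w\,a_{\partial_\beta\chi}.$$

By Lemma A.3, the set $B_\chi=\{a_{\partial_\alpha\chi}\ne0\}$ lies in $\Sigma_0$, and $v/w$ is $\Sigma_0$-measurable on it.

Choose a countable family of functions $\chi$ such that every test function is a $C^2$-limit of members with supports in a common compact set. Suppose $x$ lies in none of the corresponding sets $B_\chi$. Then $J(\partial_\alpha^2\chi)(x)=0$ for all test functions $\chi$. The change of variables $(\alpha,\beta)\mapsto(\alpha w(x)+\beta v(x),\beta)$ shows that $f_x''=0$ as a distribution. So $f_x$ is almost everywhere affine, a contradiction. Hence countably many $B_\chi$ cover $X$. □

**Proof of Theorem 2.4.** We have $|Q(z)|\le C|z|$, and $Q$ is uniformly continuous on bounded sets. So $(u_i)\mapsto Q(u_1,\dots,u_n)$ is continuous in either norm, and we may assume $u_i\in V$.

1. *Type L.* The argument is valid on any $\sigma$-finite measure space. Since $\underline f(0)\in V$, we may replace $f_x$ by $f_x-f_x(0)$. By Fubini's theorem, for almost every choice of coefficients, a linear combination $w$ of the $u_i$ vanishes only at their common zeros, up to a null set. Fix such a $w$.

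   Replace $X$ by $\{w\ne0\}$, and $V$ by the subspace of signals vanishing almost everywhere outside this set. Because $f_x(0)=0$, the activation is still admissible.

   By Lemma A.4, the function $q=Q(u_1/w,\dots,u_n/w)$ is $\Sigma_0$-measurable. By Lemma A.2, $wq1_{\{|q|\le m\}}\in E$ for each $m$. These functions converge in $L^p$ to $wq=Q(u_1,\dots,u_n)$.

2. *Type C.* The function $Q(u_1,\dots,u_n)$ lies in $C_0(X)$. Let $\nu$ be a finite signed Radon measure annihilating $V$. The image of $V$ in $L^1(|\nu|)$ satisfies the hypotheses of part 1, with constant functions $W$ in (G). Hence $Q(u_1,\dots,u_n)$ lies in its $L^1(|\nu|)$-closure, and is annihilated by $\nu$. By the Hahn–Banach theorem it lies in $\overline V$. □

**Proof of Theorem 2.3.** Let $T=A(g)$ commute with $\underline f$. Regard its graph $V'=\{(u,Tu):u\in V\}$ as a layer on two disjoint copies of $X$, with the activation $f$ on both. Commutation shows that $V'$ is closed under the activation. The other conditions of Definition 2.1 are inherited.

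Every pair $(e,e')\in\overline{V'}$ satisfies $\|e'\|\le\|T\|\,\|e\|$. Theorem 2.4 therefore gives

$$\|Q_\varphi(e'_0,\dots,e'_n)\|\le\|T\|\,\|Q_\varphi(e_0,\dots,e_n)\|\qquad\text{whenever all } (e_i,e_i')\in\overline{V'}. \tag{8}$$

1. *Type C.* Fix $x$. As $T$ is onto, there is $w\in V$ with $Tw(x)=1$. Let $Z=\{u\in V:Tu(x)=0\}$.

   Given $u_1,\dots,u_n\in Z$ and $\varepsilon>0$, choose a continuous $\varphi:\mathbb R^n\to[0,1]$ supported in $[-\varepsilon,\varepsilon]^n$ with $\varphi(0)=1$. The function $Q_\varphi(Tw,Tu_1,\dots,Tu_n)$ equals $1$ at $x$. By (8) there is a node $y$ with

   $$|w(y)|\ge1/\|T\|,\qquad |u_i(y)|\le\varepsilon|w(y)|\quad(1\le i\le n).$$

   The set $\{|w|\ge1/\|T\|\}$ is compact. By the finite intersection property, it contains a node $y$ at which all of $Z$ vanishes.

   For any $u\in V$ we have $u-Tu(x)\,w\in Z$, which gives (1) with $\lambda=1/w(y)$. Choosing $u$ with $u(y)=t$, we then obtain

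   $$f_x(\lambda t)=\underline f(Tu)(x)=(T\underline f(u))(x)=\lambda f_y(t).$$

2. *Type L.* Let a sequence $u_n$, its representatives and a null set $N$ be given. Since $T$ is onto, we may enlarge the sequence so that the $Tu_n$ have no common zero outside a null set. Enumerate as $(e_k,e_k')$ the following countably many pairs of Borel functions, where $q$ ranges over $\mathbb Q$:

   $$(u_n,Tu_n),\qquad\big(\underline f(0),\underline f(0)\big),\qquad\Big(\int_0^q\underline f(su_n)\,ds,\ \int_0^q\underline f(sTu_n)\,ds\Big).$$

   The integrals are taken pointwise. All these pairs lie in $\overline{V'}$, the last by (G) and Lemma A.1.

   Fix $j$. Define maps into $\mathbb R^{\mathbb N}$ by $\pi=(e_k/u_j)_k$ on $\{u_j\neq0\}$ and $\pi'=(e'_k/Tu_j)_k$ on $\{Tu_j\ne0\}$. Consider the finite measures

   $$m=\pi_*(|u_j|^p\mu),\qquad m'=\pi'_*(|Tu_j|^p\mu).$$

   By (8), $\int|\varphi|^p\,dm'\le\|T\|^p\int|\varphi|^p\,dm$ for every bounded continuous $\varphi$ depending on finitely many coordinates. Thus $m'\le\|T\|^pm$ on cylinder sets, and hence on all Borel sets by the monotone class theorem.

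   The set $\pi(\{u_j\ne0\}\setminus N)$ is measurable for the completion of $m$ and has full measure. It therefore has full $m'$-measure. So for almost every $x$ with $Tu_j(x)\ne0$, there is $y\notin N$ with $r=u_j(y)\ne0$ and $\pi'(x)=\pi(y)$. Putting $\lambda=Tu_j(x)/r$, we have $e'_k(x)=\lambda e_k(y)$ for all $k$.

   The pairs of the first kind give (1), and the pair of the second kind gives (2) at $t=0$. The pairs of the third kind give

   $$\int_0^qf_x(s\lambda r)\,ds=\lambda\int_0^qf_y(sr)\,ds$$

   for all rational $q$, and so for all real $q$. Differentiation gives (2) for almost every $t$. Letting $j$ vary covers almost every node.

3. *The converse.* Let $T$ be monomial for $f$, and let $u\in V$. In type L, use a sequence containing $u$ and $\underline f(u)$, the latter represented by $x\mapsto f_x(u(x))$. Normalization then makes (2) valid for every $t$. At every node in type C, and almost every node in type L, we obtain

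   $$(T\underline f(u))(x)=\lambda f_y(u(y))=f_x(\lambda u(y))=f_x(Tu(x)).$$

   Hence $T$ commutes with $\underline f$. □
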